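\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\id}{\operatorname{id}}

\title{Exact emergence of any smooth dissipative dynamics\\ under scalar edge-wise funnel coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under edge-wise funnel coupling, a heterogeneous network behaves like its blended dynamics. If the agents exchange their whole state, any vector field can be obtained in this way. If they exchange one scalar, only one equation is averaged, and it is not clear which behaviors remain possible. We show that every smooth dissipative dynamics does. For any smooth finite-parameter family of vector fields, we construct a time-invariant agent whose internal dynamics is a bank of stable first-order filters and which holds a private, bounded parameter. Take any number of these agents on any connected undirected graph, with funnels that shrink at a sufficient exponential rate. If the vector field of the averaged parameter is dissipative, then, from almost every initial state, local readouts of all agents converge exponentially to one exact solution of it, even if it is chaotic. The information travels in the waveform of a self-sustained oscillation, and in general the output cannot come to rest. As a consequence, the behaviors of all subgroups of a plug-and-play network can be prescribed independently. If an arbitrarily small error and a centralized design are accepted, one internal state per agent is enough, with every proper subgroup settling at an equilibrium.
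\end{abstract}

\section{Introduction}

Strong diffusive coupling makes a heterogeneous network follow a single system, the \emph{blended dynamics}, in which the vector fields of the agents are averaged \cite{kim,panteley,leeshim}. A network can therefore be designed by distributing a desired vector field among its nodes \cite{design}. Funnel coupling avoids the global knowledge needed to tune the coupling gain \cite{nodewise}. Lee, Berger, Trenn, and Shim \cite{edgewise} showed that its edge-wise version retains the blended dynamics and lets agents join and leave.

However, this method produces an arbitrary vector field on $\R^n$ only when all $n$ coordinates are exchanged. With a scalar output, a single equation is averaged, and the internal states of different agents interact only through that output. Particular behaviors have been obtained in this setting: Van der Pol oscillations in \cite{leeshim}, and spiking and bursting in the example of \cite{edgewise}, which is inspired by the neuromorphic circuits of \cite{ribar}. That example raises three questions. Which dynamics can emerge through one scalar? Can the behaviors of different groups of agents be chosen independently? How simple can the agents be?

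This paper answers these questions for smooth targets that are \emph{dissipative}, meaning that they point inward outside a ball. The graph is any connected undirected graph, the coupling functions are strongly increasing, and a null set of initial states is excluded. We prove the following.
\begin{itemize}
\item Every target emerges \emph{exactly}. If the funnels shrink at an exponential rate larger than its Lipschitz constant, local readouts of all agents converge to one common solution of the target. The target need not be incrementally stable or observable from a scalar (Theorem~\ref{thm:exact}).
\item The design is decentralized. If each agent holds a private vector field from a known bounded subset of a finite-dimensional space, every group follows the average of its vector fields, provided this average is dissipative. No agent knows the graph, the size of the group, or the data of the others (Corollary~\ref{cor:average}).
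\item Arbitrary targets can be assigned to the $2^N-1$ subgroups of $N$ agents, with an internal dimension that does not depend on $N$ (Corollary~\ref{cor:table}).
\item Up to an arbitrarily small $C^k$ error, sufficiently many centrally designed agents with \emph{one} internal state each produce any target, while every proper subgroup comes to rest (Theorem~\ref{thm:planar}).
\end{itemize}
In all cases the common output oscillates, and the state of the target is encoded in the shape of the oscillation.

Section~\ref{sec:law} recalls the coupling law. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} an example, and Section~\ref{sec:con} the conclusion. Two lemmas are proved in the Appendix.

The observation that coupling can make quiescent cells oscillate goes back to Smale \cite{smale}; see \cite{pogromsky} for further oscillatory examples and \cite{nijholt} for chaos. Realization of prescribed dynamics also has a long history. Fiedler and Pol\'a\v{c}ik \cite{fiedler} realized finite jets on center manifolds by means of a scalar nonlocal feedback. Recurrent neural networks approximate arbitrary flows on finite intervals \cite{funahashi}, and the centralized networks of \cite{vakulenko} approximate arbitrary vector fields and switch between them. In these network results the interconnection is chosen to suit the desired behavior. Here it is unknown, may be rewired, and only equalizes one scalar.

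Several known ideas enter the proofs. Our change of coordinates solves the equation that underlies nonlinear Luenberger observers \cite{kk,ap}, and it is estimated by averaging. We also use persistent excitation as in \cite{anderson}, shadowing of rapidly decaying perturbations as in \cite{benaim}, the cone argument of stable manifold theory, and the decomposition of polynomials into ridge functions \cite{pinkus}.

\section{Edge-wise funnel coupling of a scalar output}\label{sec:law}

We consider time-invariant agents
\begin{equation}\label{eq:agents}
\dot y_i=F_i(y_i,z_i)+u_i,\qquad \dot z_i=Z_i(z_i,y_i),\qquad i\in\cN:=\{1,\dots,N\},
\end{equation}
with output $y_i\in\R$, internal state $z_i\in\R^{n_i}$, and globally Lipschitz $F_i$ and $Z_i$. The coupling law is that of \cite{edgewise},
\begin{equation}\label{eq:law}
u_i=\sum_{j\in\cN_i}\mu_{ij}\Big(\frac{\nu_{ij}}{\psi_{ij}(t)}\Big),\qquad \nu_{ij}:=y_j-y_i,
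\end{equation}
where $\cN_i$ is the set of neighbors of $i$. Throughout, $|\cdot|$ is the Euclidean norm, balls are closed, and smooth means $C^\infty$.

\begin{assum}[Graph]\label{as:graph}
The graph $(\cN,\cE)$ is undirected and connected.
\end{assum}

\begin{assum}[Funnels and coupling functions]\label{as:fun}
The following holds on every edge.
\begin{itemize}
\item The function $\psi_{ij}=\psi_{ji}:[0,\infty)\to\R_{>0}$ is $C^1$ with bounded derivative, and tends to zero as $t\to\infty$.
\item The function $\mu_{ij}:(-1,1)\to\R$ is locally Lipschitz, tends to $\pm\infty$ at $\pm1$, and satisfies $\mu_{ij}(-v)=-\mu_{ji}(v)$. For some $\underline\mu>0$, we have $\mu_{ij}(v)-\mu_{ij}(v')\ge\underline\mu(v-v')$ whenever $v\ge v'$.
\end{itemize}
\end{assum}

Both $\tan(\pi v/2)$ and $v/(1-|v|)$ are allowed as coupling functions. We put $\Psi(t):=\max_{(j,i)\in\cE}\psi_{ij}(t)$, with $\Psi:=0$ if $N=1$. An initial state is \emph{admissible} if $|\nu_{ij}(0)|<\psi_{ij}(0)$ on all edges. The only result we need from \cite{edgewise} is the following special case of its Theorem~1.

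\begin{prop}[Funnel objective \cite{edgewise}]\label{prop:funnel}
Under Assumptions~\ref{as:graph} and~\ref{as:fun}, every solution of \eqref{eq:agents}, \eqref{eq:law} with an admissible initial state exists on $[0,\infty)$ and satisfies $|\nu_{ij}(t)|<\psi_{ij}(t)$ for all $t\ge 0$ and all edges.
\end{prop}

Let $s:=\frac1N\sum_iy_i$ and $e_i:=y_i-s$. Then $|e_i|\le N\Psi$, and $\sum_iu_i=0$ by symmetry. Setting all $e_i$ to zero in the equations for $s$ and $z_i$ gives the blended dynamics
\begin{equation}\label{eq:blend}
\dot s=\frac1N\sum_{i=1}^NF_i(s,z_i),\qquad \dot z_i=Z_i(z_i,s),\quad i\in\cN.
\end{equation}

We call a smooth vector field $f$ on $\R^n$ \emph{dissipative} if
\[
\xi^\top f(\xi)<0\qquad\text{for all }|\xi|\ge1 .
\]
The radius is a normalization. Any smooth vector field becomes dissipative after a modification outside a given compact set and a scaling of the state. Hence the condition does not restrict the dynamics on compact invariant sets.

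\section{Prescribed dynamics as emergent behavior}\label{sec:main}

We first embed a given vector field into a scalar feedback loop around stable filters, and then distribute the loop among the agents.

\subsection{Modulated oscillations}

Let $g$ be a smooth vector field on $\R^m$ with $\eta^\top g(\eta)<0$ for $|\eta|\ge R>0$. Write $\zeta=r(\cos\theta,\sin\theta)\in\R^2$ and $J\zeta:=(-\zeta_2,\zeta_1)$, and define
\[
Q:=\{\tfrac12\le r\le\tfrac32,\ |\eta|\le R\},\qquad Q':=\{\tfrac14\le r\le2,\ |\eta|\le2R\}.
\]
For $\lambda,\omega>0$, the \emph{model system} is
\begin{equation}\label{eq:model}
\dot\zeta=\omega J\zeta+\alpha(r)\zeta,\qquad \dot\eta=\beta g(\eta)-(1-\beta)\lambda\eta .
\end{equation}
Here $\beta=\beta(r,|\eta|)\in[0,1]$ is smooth, equals $1$ on $Q$, and vanishes outside $Q'$. The function $\alpha$ is smooth, positive on $[0,1)$ and negative on $(1,\infty)$, and
\[
\alpha=1\ \text{ on }[0,\tfrac14],\qquad \alpha=1-r^2\ \text{ on }[\tfrac12,\tfrac32],\qquad \alpha=-\lambda\ \text{ on }[2,\infty).
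\]
Its restriction to $[0,\frac32]$ is fixed independently of $\lambda$. The set $Q$ is forward invariant, and on it \eqref{eq:model} is the product of a limit cycle oscillator and $\dot\eta=g(\eta)$.

The first lemma identifies \eqref{eq:model} with a system of the form
\begin{equation}\label{eq:core}
\dot s=-\lambda s+\varphi(s,w),\qquad \dot w=-\lambda w+B(s),\qquad w=\col(p,x)\in\R\times\R^m.
\end{equation}
Its proof is in Appendix~\ref{app:core}.

\begin{lem}\label{lem:core}
For any integer $k\ge2$ and any $\eps\in(0,\frac14]$, there exist $\lambda\ge1$, constants $\omega,\delta,W>0$, compactly supported $\varphi\in C^k$ and $B\in C^\infty$, and a $C^k$ diffeomorphism $\Theta:(\zeta,\eta)\mapsto(s,w)$ of $\R^{m+2}$ with $\|\Theta-\id\|_{C^1}\le\eps$, such that the following holds for $\Sigma:=\{(s,w):|w|\le W\}$.
\begin{enumerate}[(i)]
\item $W>\sup|B|/\lambda$, and $\Theta(\{r\le\frac32,\ |\eta|\le R\})$ lies in the interior of $\Sigma$.
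\item On $\Sigma\cap\{s^2+p^2\ge4\}$, the derivative of $s^2+p^2$ along \eqref{eq:core} is $-2\lambda(s^2+p^2)$.
\item $\Theta$ maps $\{r\le4\}$ onto $\{s^2+p^2\le16\}$. On $\Sigma\cap\{s^2+p^2\le16\}$, system \eqref{eq:core} is \eqref{eq:model} in the coordinates $(\zeta,\eta)=\Theta^{-1}(s,w)$.
\item $B(s)=\col(\omega s,\,s^3/\delta,\,s^5/\delta,\dots,s^{2m+1}/\delta)$ for $|s|\le4$.
\end{enumerate}
\end{lem}

To distribute \eqref{eq:core}, we use agents of the form
\begin{equation}\label{eq:split}
\dot y_i=-\lambda y_i+\varphi_i(y_i,z_i)+u_i,\qquad \dot z_i=-\lambda z_i+A_iB(y_i).
\end{equation}
Each $\varphi_i$ is a constant plus a compactly supported $C^1$ function, and the matrices $A_i$ satisfy $\sum_iC_iA_i=I$ for some matrices $C_i$. Define
\[
w:=\sum_iC_iz_i,\qquad d_i:=z_i-A_iw,\qquad \tilde\varphi(s,w):=\frac1N\sum_i\varphi_i(s,A_iw),
\]
and let $e$ and $d$ be the stacks of the $e_i$ and the $d_i$. The second lemma, proved in Appendix~\ref{app:net}, says that the oscillation starts by itself.

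\begin{lem}\label{lem:net}
There exists $\eps_0>0$, depending only on the objects in Lemma~\ref{lem:core}, with the following property. Let $\|\tilde\varphi-\varphi\|_{C^1(\Sigma)}\le\eps_0$, and couple \eqref{eq:split} by \eqref{eq:law} under Assumptions~\ref{as:graph} and~\ref{as:fun}.
\begin{enumerate}[(a)]
\item For every admissible initial state, $(s,w)$ solves \eqref{eq:core} with $\tilde\varphi$ in place of $\varphi$, up to an additive error $O(|e|+|d|)$. Moreover, $|e|+|d|\to0$. If $\Psi=O(\mathrm e^{-\kappa t})$ with $0<\kappa<\lambda$, then $|e|+|d|=O(\mathrm e^{-\kappa t})$.
\item For Lebesgue almost every admissible initial state, $\Theta^{-1}(s(t),w(t))\in Q$ for all large $t$.
\end{enumerate}
\end{lem}

\subsection{Exact emergent behavior}

\begin{thm}[Exact emergent behavior]\label{thm:exact}
Let $f:\R^n\times\R^q\to\R^n$ be smooth. Let $L$ be a Lipschitz constant of $f(\cdot,a)$ on the unit ball for all $|a|\le1$, and let $\kappa>L$. There exist $\lambda_*>0$ and globally Lipschitz $C^1$ maps $F$, $G$, $B_*$, $D$, depending only on $f$ and $\kappa$, with the following property. Take any $N\ge1$ and any $a_1,\dots,a_N$ in the unit ball of $\R^q$ such that
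\begin{equation}\label{eq:target}
\dot\xi=f(\xi,\bar a),\qquad \bar a:=\frac1N\sum_{i=1}^Na_i,
\end{equation}
is dissipative, and consider the agents
\begin{equation}\label{eq:protocol}
\dot y_i=F(y_i,z_i)+G(y_i,z_i)a_i+u_i,\qquad \dot z_i=-\lambda_*z_i+B_*(y_i),\qquad z_i\in\R^{n+q+2}.
\end{equation}
\begin{enumerate}[(a)]
\item The blended dynamics has a forward invariant set on which it is $C^1$ conjugate to the product of a uniform rotation of the circle and \eqref{eq:target} on the whole unit ball. On this set, $\xi=D(s,z_i)$ for every $i$.
\item Couple the agents by \eqref{eq:law} under Assumptions~\ref{as:graph} and~\ref{as:fun}, with $\Psi(t)=O(\mathrm e^{-\kappa t})$. For almost every admissible initial state, there is a solution $\xi^*$ of \eqref{eq:target}, defined for all large $t$, such that
\[
\max_{i\in\cN}\big|D(y_i(t),z_i(t))-\xi^*(t)\big|=O(\mathrm e^{-\kappa t}).
\]
\end{enumerate}
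\end{thm}

\begin{proof}
\emph{Step 1: Construction.} We let the oscillation carry $\xi$ together with a vector $c=(c_0,c')\in\R\times\R^q$. The component $c'$ will estimate $\bar a$, and $c_0$ will set the speed of $\xi$. Let $\sigma:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$, and positive on $(1,\infty)$. Let $\hat\beta(\xi,c)\in[0,1]$ be smooth, compactly supported, and equal to $1$ for $|\xi|\le1$, $|c|\le2$. For $\eta=(\xi,c)$, define
\[
g(\eta):=\begin{bmatrix}g_\xi(\xi,c)\\ -\sigma(|c|/2)\,c\end{bmatrix},\qquad
g_\xi(\xi,c):=\hat\beta(\xi,c)\,c_0f(\xi,c')-\sigma(|\xi|)\,\xi .
\]
Then $\eta^\top g(\eta)<0$ for $|\eta|\ge R$, for some $R\ge3$. Apply Lemma~\ref{lem:core} with $m=n+q+1$, $k=2$, and $\eps=\frac14$.

Denote the $\xi$- and $c$-components of $\Theta^{-1}$ by $D$ and $\hat c$. Let $H$ be a compactly supported $C^1$ map that equals $\partial\hat c/\partial s$ on $\Theta(Q)$. For constants $\gamma,\varsigma\in(0,1]$ to be chosen, consider \eqref{eq:split} with $A_i=I$, $C_i=I/N$, and
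\begin{equation}\label{eq:phii}
\varphi_i:=\varphi+\gamma H^\top\big(\col(\varsigma,a_i)-\hat c\big).
\end{equation}
With $\bar c:=\col(\varsigma,\bar a)$, we have $|\bar c|\le\sqrt2$ and $\tilde\varphi=\varphi+\gamma H^\top(\bar c-\hat c)$. Hence Lemma~\ref{lem:net} applies for all small $\gamma$, uniformly in $\varsigma$, $N$, and the $a_i$.

The agents \eqref{eq:protocol} are obtained by dividing the vector fields in \eqref{eq:split}, but not $u_i$, by $\varsigma$. In the time $\tau=t/\varsigma$, they are exactly \eqref{eq:split}, with coupling functions $\varsigma\mu_{ij}$ and funnels $\psi_{ij}(\varsigma\tau)$. These still satisfy Assumption~\ref{as:fun}. We use the time $\tau$ until Step~4.

Consider the set where $z_i=w$ for all $i$, $r=1$, $|\xi|\le1$, and $c=\bar c$. There $\tilde\varphi=\varphi$, so the blended dynamics reads $\dot\theta=\omega$, $\dot r=0$, $\dot\xi=\varsigma f(\xi,\bar a)$, $\dot c=0$. This proves (a).

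\emph{Step 2: Persistent excitation.} Let $T:=2\pi/\omega$ and abbreviate $\sigma_c:=\sigma(|c|/2)$. We claim that there is $\gamma_0>0$ such that
\begin{equation}\label{eq:pe}
\int_0^T\big(\sigma_c+(H^\top v)^2\big)\,d\tau\ge2\gamma_0
\end{equation}
for every unit vector $v$ and every solution of \eqref{eq:core} that starts in $\Theta(Q)$. By compactness, it suffices to show that the integral is never zero.

Suppose it is zero. Then $|c|\le2$ along the solution, so the $c$-component of the vector field \eqref{eq:model} vanishes along it, together with its derivative. By Lemma~\ref{lem:core}(iii), the gradient $(\pi_s,\pi_w)$ of $v^\top\hat c$, evaluated along the solution, therefore solves the adjoint variational equation of \eqref{eq:core}. Since $\pi_s=H^\top v\equiv0$, this equation gives
\[
\dot\pi_w=\lambda\pi_w,\qquad \pi_wB'(s)=0 .
\]
Thus $\pi_w(0)B'(s(\tau))\equiv0$. Because $|s-r\cos\theta|\le\frac14$ and $r\in[\frac12,\frac32]$, the output $s$ sweeps out a nontrivial subinterval of $[-4,4]$. By Lemma~\ref{lem:core}(iv), the components of $B'$ are linearly independent there, so $\pi_w(0)=0$. The gradient of $v^\top\hat c$ then vanishes at a point, which is impossible for a diffeomorphism $\Theta$. This proves \eqref{eq:pe}.

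\emph{Step 3: Convergence of the parameter.} Fix a network solution as in Lemma~\ref{lem:net}(b). For large $\tau$, it solves \eqref{eq:model} in $Q$ up to an error $C\gamma+o(1)$. In this step, $C$ denotes constants independent of the network and of $\bar c$. By Gronwall's inequality we can fix $\gamma$, once and for all, so small that the integral in \eqref{eq:pe} is at least $\gamma_0$ along this solution, over every sufficiently late window $[\tau,\tau+T]$.

The error $\tilde c:=c-\bar c$ obeys
\[
\dot{\tilde c}=-\sigma_c\,c-\gamma HH^\top\tilde c+\varrho,\qquad \varrho=O(|e|+|d|).
\]
Where $\sigma_c>0$, we have $|c|>2$. As $|\bar c|\le\sqrt2$, this gives $2c^\top\tilde c\ge|\tilde c|^2$ and $|c|\le4|\tilde c|$. On a window, put $\bar\varrho:=\sup|\varrho|$ and $\cI:=\int\big(\sigma_c|\tilde c|^2+2\gamma(H^\top\tilde c)^2\big)$. Differentiating $|\tilde c|^2$ yields
\[
|\tilde c(\tau+T)|^2\le\big(|\tilde c(\tau)|+T\bar\varrho\big)^2-\cI .
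\]
By the Cauchy--Schwarz inequality, $\tilde c$ differs from $\tilde c(\tau)$ by at most $C(\sqrt{\cI}+\bar\varrho)$ on the window. The excitation bound in the direction of $\tilde c(\tau)$ then gives $\gamma_0|\tilde c(\tau)|^2\le C(\cI+\bar\varrho^2)$. Combining these estimates with Young's inequality, we obtain
\begin{equation}\label{eq:contr}
|\tilde c(\tau+T)|^2\le \mathrm e^{-2\kappa_0T}|\tilde c(\tau)|^2+C\bar\varrho^2,
\end{equation}
where $\kappa_0>0$ does not depend on the network or on $\bar c$. In particular, it does not depend on $\varsigma$.

Now fix $\varsigma$ with $\varsigma\kappa<\min\{\kappa_0,\lambda\}$. The funnels are $O(\mathrm e^{-\varsigma\kappa\tau})$. By Lemma~\ref{lem:net}(a) and \eqref{eq:contr}, so are $e$, $d$, and $\tilde c$.

\emph{Step 4: Convergence to an exact solution.} It follows that $\xi=D(s,w)$ satisfies $d\xi/d\tau=g_\xi(\xi,\bar c)+O(\mathrm e^{-\varsigma\kappa\tau})$. Dissipativity of \eqref{eq:target} gives $\xi^\top g_\xi(\xi,\bar c)<0$ for $1\le|\xi|\le R$. By continuity, the same holds for $1-\ell\le|\xi|\le R$ with some $\ell>0$. Hence eventually $|\xi|\le1-\ell$, and in the original time
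\[
|\dot\xi-f(\xi,\bar a)|\le K\mathrm e^{-\kappa t},\qquad t\ge t_1,
\]
for some $K$ and $t_1$. Increase $t_1$ so that $K\mathrm e^{-\kappa t_1}/(\kappa-L)<\ell$.

For an integer $j>t_1$, let $\xi^j$ solve \eqref{eq:target} backward from $\xi^j(j)=\xi(j)$. As long as $\xi^j$ stays in the unit ball and $t\ge t_1$,
\[
|\xi^j(t)-\xi(t)|\le\int_t^j\mathrm e^{L(t'-t)}K\mathrm e^{-\kappa t'}dt'\le\frac{K\mathrm e^{-\kappa t}}{\kappa-L}<\ell .
\]
So it does stay there, and the bound holds on $[t_1,j]$. A limit point of the sequence $\xi^j(t_1)$ is the initial value of a solution $\xi^*$ that satisfies the same bound on $[t_1,\infty)$. Finally, $|D(y_i,z_i)-\xi|=O(|e|+|d|)$, which proves (b).
\end{proof}

For a family that is linear in $a$, the scalar network reproduces the blended dynamics of full-state coupling.

\begin{cor}[Averaging vector fields through one scalar]\label{cor:average}
Let $f^1,\dots,f^q$ be smooth vector fields on $\R^n$ known to all agents. Let agent $i$ hold a private field $f_i=\sum_la_i^lf^l$ with $|a_i|\le1$. Each agent can build \eqref{eq:protocol} from these data and a common rate $\kappa$ alone, so that the conclusions of Theorem~\ref{thm:exact} hold for $\dot\xi=\frac1N\sum_if_i(\xi)$ whenever this average is dissipative.
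\end{cor}

\begin{proof}
Take $f(\xi,a)=\sum_la^lf^l(\xi)$.
\end{proof}

For a nonlinear family, the behaviors of different groups need not be related at all.

\begin{cor}[Independent behaviors of all subgroups]\label{cor:table}
Assign a dissipative field $f_S$ on $\R^n$ to every nonempty $S\subseteq\cN$. There exist $\kappa>0$ and $N$ agents \eqref{eq:protocol}, with internal dimension $n+3$ and a common readout $D$, such that the conclusions of Theorem~\ref{thm:exact} hold for each group $S$ with the target $\dot\xi=f_S(\xi)$.
\end{cor}

\begin{proof}
Choose $a_1,\dots,a_N\in[0,1]$ whose averages $\bar a_S$ over the nonempty subsets are distinct. This excludes only finitely many hyperplanes. Take $f(\xi,a)=\sum_S\ell_S(a)f_S(\xi)$, where the $\ell_S$ are the Lagrange polynomials of the nodes $\bar a_S$.
\end{proof}

\begin{rem}[Plug-and-play]
After agents join or leave, Theorem~\ref{thm:exact} applies to each connected component from its current state. Nothing is reset, and the phase of the oscillation is not negotiated. The exceptional null set depends on the funnels. If the handshake of \cite[Rem.~3]{edgewise} selects them from a countable family, the union of these sets is still null.
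\end{rem}

\begin{rem}[The output cannot rest]
Let $n=q=2$ and $f(\xi,a)=-\xi+a/2$. Consider any design of the form \eqref{eq:protocol}, with locally Lipschitz $B_*$ and $D$, in which $D(y_i,z_i)\to\bar a/2$. If $y_i$ converges, then $\bar a/2$ lies on the fixed curve $s\mapsto D(s,B_*(s)/\lambda_*)$, which has zero area. Thus, for almost every $\bar a$, the output must keep moving even though the target converges.
\end{rem}

\subsection{Agents with one internal state}

Without internal states, \eqref{eq:blend} is a scalar autonomous equation, whose solutions are monotone. We now show that one internal state per agent already gives every target to any accuracy. No single agent can then store the state of the target.

\begin{thm}[Planar agents]\label{thm:planar}
Let $f$ be a dissipative field on $\R^n$, let $k\ge1$ be an integer, and let $\eps'>0$. Put $Q=\{\frac12\le|\zeta|\le\frac32,\ |\xi|\le1\}$. There exist $\lambda,\omega>0$ and a $C^{k+1}$ diffeomorphism $\Theta$ of $\R^{n+2}$ with $\|\Theta-\id\|_{C^1}\le\eps'$ such that the following holds. For every $\eps>0$ and all sufficiently large $N$, there are smooth, globally Lipschitz agents
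\[
\dot y_i=F_i(y_i,z_i)+u_i,\qquad \dot z_i=-\lambda z_i+B_i(y_i),\qquad y_i,z_i\in\R,
\]
and a vector field $E$ with $\|E\|_{C^k(Q)}\le\eps$, with the properties below. We write $(\zeta,\xi):=\Theta^{-1}(s,z_1,\dots,z_{n+1})$.
\begin{enumerate}[(a)]
\item The blended dynamics has an invariant, globally exponentially attracting subspace with coordinates $(\zeta,\xi)$. In this subspace $Q$ is forward invariant, and on $Q$ the dynamics is
\begin{equation}\label{eq:planar}
\begin{bmatrix}\dot\zeta\\ \dot\xi\end{bmatrix}=
\begin{bmatrix}\omega J\zeta+(1-|\zeta|^2)\zeta\\ f(\xi)\end{bmatrix}+E(\zeta,\xi).
\end{equation}
\item Couple all $N$ agents by \eqref{eq:law} under Assumptions~\ref{as:graph} and~\ref{as:fun}. For almost every admissible initial state, $(\zeta,\xi)$ eventually remains in $Q$ and satisfies \eqref{eq:planar} up to an error that tends to zero.
\item Couple any nonempty proper subgroup in the same way. For every admissible initial state, its outputs converge to a common constant and its internal states converge to zero.
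\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:core} with $g=f$, $R=1$, smoothness $k+1$, and tolerance $\min\{\eps',\frac14\}$. Choose a smooth compactly supported $\chi_0(s)$ with $\chi_0\varphi=\varphi$. By the Weierstrass theorem in $C^k$, there is a polynomial $P(s,w)$ for which $\|\chi_0P-\varphi\|_{C^k(\Sigma)}$ is as small as we wish.

Powers of linear forms span the polynomials in $w$. Hence
\[
P(s,w)=\sum_{i=1}^NP_i(s,A_iw)
\]
with row vectors $A_i$ and bivariate polynomials $P_i$. By adding zero terms, we may take $N$ to be any large integer and let $A_1,\dots,A_{n+1}$ be the coordinate forms. Put $C_i:=A_i^\top$ for $i\le n+1$ and $C_i:=0$ otherwise, so that $w=\col(z_1,\dots,z_{n+1})$.

Let $\chi_i$ be smooth, compactly supported, and equal to $1$ on $[-|A_i|W,|A_i|W]$. The agents are \eqref{eq:split} with
\[
\varphi_i:=I_i+\varphi_i^0,\qquad \varphi_i^0(y,z):=N\chi_0(y)\chi_i(z)P_i(y,z),
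\]
where $I_1=\dots=I_{N-1}=K$ and $I_N=-(N-1)K$. The constants cancel in the average, so $\tilde\varphi=\chi_0P$ on $\Sigma$ for every $K$.

In the blended dynamics $\dot d_i=-\lambda d_i$. On the subspace $d=0$, the blended dynamics is \eqref{eq:core} with $\tilde\varphi$ in place of $\varphi$. This gives \eqref{eq:planar} with
\[
E=\big((\tilde\varphi-\varphi)\,\partial_s\Theta^{-1}\big)\circ\Theta .
\]
For a sufficiently good approximation $P$, we have $\|E\|_{C^k(Q)}\le\eps$, the field \eqref{eq:planar} points strictly inward on each boundary face of $Q$, and Lemma~\ref{lem:net} applies. This proves (a) and (b).

For a proper subgroup $S$, the average $\bar I_S$ of its constants satisfies $|\bar I_S|\ge K/N$. Its mean output satisfies
\[
\limsup_{t\to\infty}|s-\bar I_S/\lambda|\le\max_i\sup|\varphi_i^0|/\lambda,
\]
and this bound does not depend on $K$. Since $y_i-s\to0$, a sufficiently large $K$ ensures that all its outputs eventually stay outside the supports of $\chi_0$ and $B$. From then on, $\dot s=-\lambda s+\bar I_S$ and $\dot z_i=-\lambda z_i$. This proves (c).
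\end{proof}

Since $\Theta$ is close to the identity, $\xi$ can be read directly from $z_2,\dots,z_{n+1}$ with an error of at most $\eps'$.

\section{An example}\label{sec:ex}

For $\xi,a\in\R^3$, consider the family
\[
f(\xi,a)=-\begin{bmatrix}10\xi_1\\ \xi_2\\ \frac83\xi_3\end{bmatrix}
+30a^1\begin{bmatrix}\xi_2\\-\xi_1\\0\end{bmatrix}
+3a^2\begin{bmatrix}0\\-\xi_1\xi_3\\ \xi_1\xi_2\end{bmatrix}
-304a^3\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
where $a^l$ is the $l$-th component of $a$. For $|a|\le1$ we have $\xi^\top f\le-|\xi|^2+304|\xi|$, so these fields are dissipative in the variable $\xi/305$. Let three agents hold the three coordinate vectors as their parameters. Corollary~\ref{cor:average} gives each of them eight internal states.

For a group without agent~3, the target is globally stable at the origin, because the terms with $a^1$ and $a^2$ are orthogonal to $\xi$. For agent~3 alone it converges to $(0,0,-114)$. For the groups $\{1,3\}$ and $\{2,3\}$ it converges to $(0,0,-57)$.

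When all three agents are connected, $\bar a=(\frac13,\frac13,\frac13)$. Then $(\xi_1,\xi_2,\xi_3+38)$ obeys the Lorenz equations with the classical parameters $10$, $28$, and $\frac83$. With funnels as in Theorem~\ref{thm:exact}, and from almost every admissible initial state, the three readouts converge exponentially to one exact Lorenz trajectory. Each edge carries a single scalar.

\section{Conclusion}\label{sec:con}

Restricting edge-wise funnel coupling to one scalar does not restrict which smooth dissipative dynamics can emerge. For finite-parameter families, the emergence is exact, the design is decentralized, and it holds on every connected undirected graph from almost every admissible initial state. Planar agents suffice for arbitrarily accurate realization. These are existence results. They rely on a fast oscillation and a weak modulation, and we have not quantified their sensitivity to noise. Whether finitely many planar agents can realize every target exactly remains open.

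\appendix

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $\Lambda\ge1$ bound the norms of the Jacobians of $\alpha(r)\zeta$ on $\{r\le\frac32\}$ and of $g$ on $\{|\eta|\le R\}$. This bound does not depend on $\lambda$. Fix $\lambda>k\Lambda$ and put $\omega:=\delta^{-2}$, where $\delta\in(0,1)$ will be small. In Steps 1--3, all constants are independent of $\delta$.

Write the second equation of \eqref{eq:model} as
\[
\dot\eta=-\lambda\eta+v,\qquad v:=\beta\,(\lambda\eta+g(\eta)).
\]
The function $v$ is independent of $\theta$ and supported in $Q'$. The derivative along \eqref{eq:model} is $\mathcal L=\omega\partial_\theta+\mathcal L_0$, with $\mathcal L_0$ independent of $\delta$. The flow $\phi_t$ of \eqref{eq:model} is complete. It is the composition of the flow of $\mathcal L_0$ with the rotation of $\zeta$ by $\omega t$, because the two commute. We denote the mean over $\theta$ by $\langle\cdot\rangle$.

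\emph{Step 1: The resolvent.} Call a smooth function $\rho$ \emph{localized} if it is supported in $Q'$, or if it depends only on $\zeta$ and is supported in $\{r\le5\}$. For such $\rho$, define
\[
\cR\rho:=\int_0^\infty \mathrm e^{-\lambda t}\,\rho\circ\phi_{-t}\,dt .
\]
We claim that $\cR\rho\in C^k$, that $(\lambda+\mathcal L)\cR\rho=\rho$, and that
\begin{align}
\|\cR\rho\|_{C^1}&\le C\|\rho\|_{C^1},\label{eq:res1}\\
\|\cR\rho\|_{C^1}&\le C\omega^{-1}\|\rho\|_{C^2}\qquad\text{if }\langle\rho\rangle=0.\label{eq:res2}
\end{align}

Suppose first that $\rho$ is supported in $Q'$. This set is forward invariant, and all solutions in it reach $Q$ within a time $T_0$ independent of $\omega$. The derivatives of $\rho\circ\phi_{-t}$ vanish at a point unless $\phi_{-t}$ maps it into $Q'$. In that case, the whole orbit segment lies in $Q'$, and it lies in $Q$ except for a time of at most $T_0$. Gronwall's inequality for the variational equations of the flow of $\mathcal L_0$, with induction on $j$, bounds its $j$-th derivative at that point by $C\mathrm e^{j\Lambda t}$ for $1\le j\le k$. Rotations are linear isometries, so $\phi_{-t}$ obeys the same bounds. If $\rho$ depends only on $\zeta$, the same argument applies to the $\zeta$-equation, with the discs $\{r\le5\}$ and $\{r\le\frac32\}$ in place of $Q'$ and $Q$.

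Since $\lambda>k\Lambda$, we may differentiate $k$ times under the integral. This gives $\cR\rho\in C^k$ and \eqref{eq:res1}. Integration by parts in $t$ gives $(\lambda+\mathcal L)\cR\rho=\cR(\lambda+\mathcal L)\rho=\rho$.

If $\langle\rho\rangle=0$, define
\[
\tilde\rho(\zeta,\eta):=\frac1{2\pi}\int_0^{2\pi}\vartheta\,\rho(\mathrm e^{\vartheta J}\zeta,\eta)\,d\vartheta .
\]
This function is localized, $\partial_\theta\tilde\rho=\rho$, and $\|\tilde\rho\|_{C^2}\le C\|\rho\|_{C^2}$. From $\omega\rho=(\lambda+\mathcal L)\tilde\rho-(\lambda+\mathcal L_0)\tilde\rho$ we get $\omega\cR\rho=\tilde\rho-\cR(\lambda+\mathcal L_0)\tilde\rho$. Now \eqref{eq:res2} follows from \eqref{eq:res1}.

\emph{Step 2: The waveform.} The functions $\cos^{2j}\theta$, $0\le j\le m$, are linearly independent. Hence there are trigonometric polynomials $\gamma_1,\dots,\gamma_m$ with
\[
\big\langle(2j+1)\cos^{2j}\theta\;\gamma_l(\theta)\big\rangle=\begin{cases}1,&j=l,\\0,&j\ne l,\end{cases}\qquad 0\le j\le m .
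\]
By the case $j=0$, each $\gamma_l$ has a periodic primitive $\Gamma_l$. The function
\[
Y:=\sum_{l=1}^m r^{-2l}v_l\,\Gamma_l(\theta)
\]
is smooth and supported in $Q'$. With $b(s):=\col(s^3,s^5,\dots,s^{2m+1})$, it satisfies
\begin{equation}\label{eq:mean}
\big\langle b'(\zeta_1)\,\partial_\theta Y\big\rangle=v .
\end{equation}
Define $P:=\zeta_2+\delta Y$ and $h:=\omega^{-1}(\lambda+\mathcal L)P$. Explicitly,
\begin{equation}\label{eq:h}
h=h_0+\delta\,\partial_\theta Y+\delta^3(\lambda+\mathcal L_0)Y,\qquad h_0:=\zeta_1+\delta^2(\lambda+\alpha(r))\zeta_2 .
\end{equation}
Thus $\|(h,P)-\zeta\|_{C^1}=O(\delta)$, and $(h,P)=\zeta$ for $r\ge2$.

\emph{Step 3: The filter states.} Let $\chi$ be smooth, equal to $1$ on $[-4,4]$, and zero outside $[-5,5]$. Put
\[
\rho_0:=\delta^{-1}\chi(r)\,b(h_0),\qquad \rho_1:=\delta^{-1}\big(b(h)-b(h_0)\big)-v,\qquad X:=\eta+\cR\rho_0+\cR\rho_1 .
\]
Both $\rho_0$ and $\rho_1$ are localized. Since $(\lambda+\mathcal L)\eta=v$, we have
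\begin{equation}\label{eq:conj}
\mathcal LP=-\lambda P+\omega h,\qquad \mathcal LX=-\lambda X+\delta^{-1}b(h)\qquad\text{for }r\le4 .
\end{equation}

The function $\rho_0$ is odd in $\zeta$, so its mean is zero. Since $\|\rho_0\|_{C^2}=O(\delta^{-1})$, estimate \eqref{eq:res2} gives $\|\cR\rho_0\|_{C^1}=O(\delta)$. By \eqref{eq:h} and Taylor's formula,
\[
\rho_1=\big(b'(\zeta_1)\,\partial_\theta Y-v\big)+O(\delta)\quad\text{in }C^1,
\]
with both terms supported in $Q'$. The first term is independent of $\delta$ and has zero mean by \eqref{eq:mean}. Applying \eqref{eq:res2} to it and \eqref{eq:res1} to the remainder gives $\|\cR\rho_1\|_{C^1}=O(\delta)$.

Therefore $\Theta:=\col(h,P,X)$ is $C^k$ and satisfies $\|\Theta-\id\|_{C^1}=O(\delta)$ on $\R^{m+2}$. Fix $\delta$ so that this norm is at most $\eps$. Then $\Theta$ is a global diffeomorphism.

\emph{Step 4: The feedback.} For fixed $\zeta$ with $r\ge2$, we have $(h,P)=\zeta$, and $\eta\mapsto X$ is onto. Since $\Theta$ is bijective, it maps $\{r\ge2\}$ onto $\{s^2+p^2\ge4\}$ and $\{r\le4\}$ onto $\{s^2+p^2\le16\}$. Define
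\[
B(s):=\chi(s)\col\big(\omega s,\delta^{-1}b(s)\big),\qquad
\varphi(s,w):=\chi(s)\,\chi_W(w)\,\big((\lambda+\mathcal L)h\big)\big(\Theta^{-1}(s,w)\big).
\]
Here $W$ is large enough for (i), and $\chi_W$ is a smooth compactly supported function equal to $1$ for $|w|\le W$. Statement (iv) holds by definition. Statement (iii) follows from \eqref{eq:conj} and the definition of $\varphi$.

For $r\ge2$ we have $(\lambda+\mathcal L)h=-\omega\zeta_2$. Hence, on $\Sigma\cap\{s^2+p^2\ge4\}$,
\[
\dot s=-\lambda s-\omega\chi(s)p,\qquad \dot p=-\lambda p+\omega\chi(s)s,
\]
which gives (ii). \qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

\emph{Step 1: Proof of (a).} By Proposition~\ref{prop:funnel}, the solution is global and $|e|=O(\Psi)$. Since $\sum_iu_i=0$, we have
\begin{align*}
\dot s&=-\lambda s+\frac1N\sum_i\varphi_i(s+e_i,A_iw+d_i),\qquad
\dot w=-\lambda w+\sum_iC_iA_iB(s+e_i),\\
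\dot d_i&=-\lambda d_i+A_i\Big(B(s+e_i)-\sum_jC_jA_jB(s+e_j)\Big).
\end{align*}
The maps $\varphi_i$ and $B$ are globally Lipschitz, and $\sum_jC_jA_j=I$. Thus $\dot d=-\lambda d+O(|e|)$, and (a) follows.

\emph{Step 2: Two alternatives.} By Lemma~\ref{lem:core}(i), $(s,w)$ eventually remains in $\Sigma$. For large $t$, it solves \eqref{eq:core} up to an error of at most $2\eps_0$. If $\eps_0$ is small, Lemma~\ref{lem:core}(ii) shows that it eventually remains in the compact set $\mathcal K:=\Sigma\cap\{s^2+p^2\le16\}$. There $(\zeta,\eta)$ solves \eqref{eq:model} up to an error $C\eps_0$, where $C$ depends only on $\Theta$.

On the compact set $\Theta^{-1}(\mathcal K)$, the model system satisfies
\[
\dot r>0\ \text{ for }\tfrac14\le r\le\tfrac12,\qquad \dot r<0\ \text{ for }r\ge\tfrac32,\qquad \tfrac{d}{dt}|\eta|<0\ \text{ for }|\eta|\ge R,
\]
with a uniform margin. These inequalities persist for small $\eps_0$. Hence $(\zeta,\eta)$ eventually remains either in $Q$ or in
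\[
U:=\{r\le\tfrac14,\ |\eta|\le R\}.
\]
It remains to show that the second alternative occurs only for a null set of initial states.

\emph{Step 3: A cone estimate.} Use $(\zeta,\eta,e,d)$ as global $C^1$ coordinates, where $e$ and $d$ range over the subspaces $\sum_ie_i=0$ and $\sum_iC_id_i=0$. For $(\zeta,\eta)$ in the convex set $U$, the right-hand side of the $(\zeta,\eta)$-equation is the sum of three terms:
\begin{itemize}
\item the linear field $(\zeta+\omega J\zeta,\,-\lambda\eta)$;
\item a term caused by $\tilde\varphi-\varphi$, whose Lipschitz constant is at most $\frac1{16}$ if $\eps_0$ is small, because $\Theta\in C^2$;
\item a $C^1$ term that vanishes for $(e,d)=0$.
\end{itemize}
This is the last condition imposed on $\eps_0$. The constants below may depend on the network.

The forcing term in the $d$-equation is $C^1$, independent of $d$, and zero for $e=0$. Let $M\ge1$ be a common Lipschitz constant, on $U\times\{|e|,|d|\le1\}$, for this term, the third term above, and the right-hand side of the $e$-equation without the coupling. By uniform continuity of the derivatives, there is $\ell\in(0,1]$ such that, for $|e|,|d|\le\ell$, the first two of these have Lipschitz constant at most $1/(24M)$ with respect to $(\zeta,\eta)$.

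Consider two solutions in $U\times\{|e|,|d|\le\ell\}$, and mark the second by a prime. Let $\Delta_\zeta,\Delta_\eta,\Delta_d,\Delta_e$ be the norms of the differences of their components. Let $\lambda_2>0$ be the algebraic connectivity of the graph. Assumption~\ref{as:fun} gives
\[
(e-e')^\top(u-u')\le-\frac{\underline\mu}{\Psi(t)}\sum_{\{i,j\}}(\nu_{ij}-\nu_{ij}')^2\le-K(t)\Delta_e^2,\qquad K(t):=\frac{\underline\mu\lambda_2}{\Psi(t)}\to\infty,
\]
where each undirected edge is counted once. (If $N=1$, the variable $e$ is absent.) Therefore, almost everywhere,
\begin{align*}
\dot\Delta_\zeta&\ge\Delta_\zeta-\tfrac18(\Delta_\zeta+\Delta_\eta)-M(\Delta_d+\Delta_e),\\
\dot\Delta_\eta&\le-\lambda\Delta_\eta+\tfrac18(\Delta_\zeta+\Delta_\eta)+M(\Delta_d+\Delta_e),\\
\dot\Delta_d&\le-\lambda\Delta_d+\tfrac1{24M}(\Delta_\zeta+\Delta_\eta)+M\Delta_e,\\
\dot\Delta_e&\le-K(t)\Delta_e+M(\Delta_\zeta+\Delta_\eta+\Delta_d+\Delta_e).
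\end{align*}
Put $V:=\Delta_\zeta-\Delta_\eta-3M\Delta_d-\Delta_e/(8M)$. Since $\lambda\ge1$,
\[
\dot V\ge\tfrac12(\Delta_\zeta+\Delta_\eta)+\big(M-\tfrac18\big)\Delta_d+\Big(\frac{K(t)}{8M}-2M-3M^2-\tfrac18\Big)\Delta_e\ge\tfrac12V
\]
for $t\ge T_1$, where $T_1$ does not depend on the two solutions.

\emph{Step 4: The exceptional set is null.} For an integer $T\ge T_1$, let $\mathcal X_T$ be the set of states at time $T$ of those solutions that remain in $U\times\{|e|,|d|\le\ell\}$ on $[T,\infty)$. For any two of them, $V\le\Delta_\zeta\le\frac12$ on $[T,\infty)$. Step~3 then forces $V(T)\le0$. Thus, on $\mathcal X_T$, the coordinate $\zeta$ is a Lipschitz function of $(\eta,e,d)$, and so $\mathcal X_T$ is null.

The closed loop is locally Lipschitz inside the funnels. Hence the backward solution map from time $T$ to time $0$ is locally Lipschitz, and it sends $\mathcal X_T$ to a null set. Since $e,d\to0$, every solution that eventually remains in $U$ starts in one of these countably many null sets. This proves (b). \qed

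\end{document}
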